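\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\define}{\triangleq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries Decentralized Stochastic Convex Optimization over Adaptive Networks: Near-Optimal Rates with Unrestricted Messages}
\author{Claude}
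\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds $N$ agents need to minimize an average of smooth convex or strongly convex functions when the communication graph may depend on their stochastic gradients. Connectivity is described by a known profile $\phi$ that eventually vanishes: in any $r$ consecutive rounds, all but a fraction $\phi(r)$ of the agents hear from one another. The noise has bounded variance, messages are unrestricted in size, and the lower bounds concern zero-respecting algorithms. Let $Q$ be the iteration count of centralized accelerated gradient descent, assumed to exceed an absolute constant, and let $V$ be the centralized sample complexity. For every profile, an adaptive network adds the term $\max_r\min\{rQ,\phi(r)V\}$ to the complexity of networks fixed in advance. The largest possible ratio between the two complexities is $N^{1/3}$, up to logarithmic factors. The upper bound is attained by a deterministic method without a coordinator, whose one-step Lyapunov inequality controls windows of all lengths at once.
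\end{abstract}

\section{Introduction}

Guarantees for decentralized stochastic optimization usually treat the communication network as external to the computation. In many systems it is not. The links of a mobile sensor depend on where its measurements have led it, and a worker misses a synchronization because it drew an expensive sample. The agents that are absent at a given moment may then be exactly those holding the most informative gradients.

This issue is visible in the recent analysis of stochastic gradient tracking by Alghunaim \cite{source}. That work obtains linear speedup under a window-mixing condition by means of a Lyapunov norm built from all \emph{future} mixing matrices. The norm can be paired with the present noise because the matrices are deterministic, and Proposition~\ref{prop:gt} below shows that one of the resulting bounds fails otherwise. We ask whether a network that reacts to the noise slows down only particular algorithms or all of them, and by how much.

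\subsection{Problem and model}

\noindent{\bfseries\small Problem.} A group of $N\geq2$ agents seeks to solve
\begin{equation}
\min_{x\in\real^d}\ f(x)\define\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}
In round $k\geq0$, agent $i$ chooses one query point $x$ and receives a stochastic gradient $G_i(x;\xi_i^k)$ of $f_i$, which we call a \emph{reply}. A directed graph $\mathcal G_k$ is then determined, and every agent sends a message of arbitrary size along its outgoing edges. The agents have identifiers. They know the round number and the parameters of the assumptions in Section~\ref{sec:assumptions}, but not the graphs.

\smallskip
\noindent{\bfseries\small Oblivious and adaptive networks.} A network is \emph{oblivious} if $\{\mathcal G_k\}$ is a deterministic sequence. It is \emph{adaptive} if $\mathcal G_k$ is any measurable function of the history up to and including the replies of round $k$. An adaptive network only selects edges. It cannot alter a message.

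\smallskip
\noindent{\bfseries\small Complexity.} An algorithm, possibly randomized, is \emph{zero-respecting} if each nonzero coordinate of an agent's query or output is nonzero in some reply that has reached that agent. This standard class contains decentralized SGD, gradient tracking, their accelerated and multi-round variants, and our method, all started at the origin. We write $K_{\rm obl}$ for the least number of rounds after which some zero-respecting algorithm guarantees $\Ex f(\hat x_i)-\min f\leq\varepsilon$ for the output $\hat x_i$ of every agent. The guarantee must hold for all admissible problems, in any dimension, and all admissible oblivious networks. The quantity $K_{\rm ad}$ is defined in the same way for adaptive networks.

\subsection{Related work}

Connectivity over bounded windows is the classical model for time-varying networks \cite{nedic2009,nedic2017}. Linear speedup under window contraction is known for decentralized SGD \cite{koloskova} and for gradient tracking \cite{source}. It was extended to nonconvex objectives and contraction in conditional expectation in \cite{song}. It can fail for push--pull on time-varying digraphs \cite{wang}. These results concern specific recursions.

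Optimal or nearly optimal complexities in terms of a diameter or a spectral gap are known for static networks \cite{scaman,kluger} and for time-varying ones \cite{kovalev,huang}. Tyurin and Richt\'arik \cite{tyurin} allow arbitrary computation and communication speeds and, as we do, general message passing. They assume that these times are independent of the stochastic gradients. State-dependent graphs were studied for subgradient methods in \cite{lobel}, and adversarial dynamic graphs are a standard model in distributed computing \cite{kuhn}. We know of no earlier separation between the optimal rates of stochastic optimization over oblivious and adaptive networks. Our effective variance $(1/N+\phi)\sigma^2$ has the same form as in Byzantine-robust SGD \cite{karimireddy}, although here all agents are honest and every reply eventually reaches everyone.

The closest algorithmic work is that of Zhang and Jaillet \cite{zhang}. They combine proximal centers at several lags to obtain rates governed by average update periods, for periodic schedules fixed in advance; see also gradient sliding \cite{lan}. We use dyadic lags together with the Rademacher--Menshov decomposition, which lets us handle delays chosen after the noise is seen. We also use acceleration through optimistic online-to-batch conversion \cite{cutkosky,joulani}, approximate agreement \cite{dolev} (applied to learning in \cite{elmhamdi}), and the median of means \cite{nemirovski,hsu}. Our hard instances combine chains split between agents \cite{arjevani2015,scaman} with coordinates hidden by Bernoulli noise \cite{arjevani2023,woodworth}. The new element of the lower bound is a network that isolates the agents who uncover a coordinate.

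\subsection{Contributions}

The following statements hold under Assumptions~\ref{as:f}--\ref{as:noise}, in the model above, when the quantity $Q$ in \eqref{eq:QV} exceeds an absolute constant.

\begin{itemize}
\item \textbf{Round complexity of adaptive networks.} For every connectivity profile $\phi$,
\begin{equation}\label{eq:headline}
K_{\rm ad}=\widetilde\Theta\Big(\tmax+\bar\tau Q+\frac VN+\max_{r\geq1}\min\{rQ,\ \phi(r)V\}\Big).
\end{equation}
Here $\tmax$ is the window needed to connect all agents, and $\bar\tau\leq\tmax$ discounts windows that miss only a few. The hidden factor is logarithmic in the accuracy and does not depend on $N$ or $\phi$. The last term expresses a choice at each scale $r$: spend $r$ rounds on every iteration, or accept a speedup of only $1/\phi(r)$.

\item \textbf{The price of adaptivity.} The oblivious complexity is \eqref{eq:headline} without its last term. The ratio $K_{\rm ad}/K_{\rm obl}$ is always $\widetilde{\mathcal O}(N^{1/3})$. This order is attained on networks in which all but $N^{1/3}$ agents form a complete graph in every round.

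\item \textbf{A one-step analysis that uses only the past.} Our Lyapunov function depends on earlier iterates alone, and its decrease holds on every sample path. It absorbs delays of all lengths, however they are correlated with the noise.
\end{itemize}

\section{Assumptions and error dynamics}\label{sec:assumptions}

This section gives the assumptions, describes the method, and splits its error into delay and noise terms. The letters $c,C>0$ denote absolute constants that may change from line to line. Intervals of steps are sets of integers.

\subsection{Assumptions}

\begin{assumption}[\bf\small Functions]\label{as:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0\leq\mu\leq L$. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\leq R$. We write $f^\star\define f(x^\star)$.
\end{assumption}

Agent $i$ \emph{reaches} agent $j$ in a window of consecutive rounds if a message can travel from $i$ to $j$ within the window, crossing at most one current edge per round. A \emph{core} of the window is a set of agents each of which reaches all the others.

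\begin{assumption}[\bf\small Network]\label{as:net}
The profile $\phi:\{0,1,2,\ldots\}\to\{0,\frac1N,\ldots,1\}$ is nonincreasing, satisfies $\phi(0)=1$, and is eventually zero. On every sample path, every window of $r\geq1$ rounds has a core of at least $(1-\phi(r))N$ agents. We define
\begin{equation}
\tmax\define\min\{r:\phi(r)=0\},\qquad \bar\tau\define\max_{r\geq0}\,(r+1)\sqrt{\phi(r)}.
\end{equation}
\end{assumption}

These parameters satisfy $\max\{1,\tmax/\sqrt N\}\leq\bar\tau\leq\tmax$. Individual graphs may be disconnected, and the agents outside the core may change from one window to the next.

\begin{assumption}[\bf\small Gradient noise]\label{as:noise}
The samples $\xi_i^k$ are mutually independent. For all $i$, $k$ and $x$, we have $\Ex G_i(x;\xi_i^k)=\grad f_i(x)$ and $\Ex\|G_i(x;\xi_i^k)-\grad f_i(x)\|^2\leq\sigma^2$.
\end{assumption}

For a target accuracy $\varepsilon>0$, we treat the convex and strongly convex cases together by setting
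\begin{equation}\label{eq:QV}
\nu\define\max\Big\{\mu,\frac{\varepsilon}{R^2}\Big\},\qquad Q\define\sqrt{\frac L\nu},\qquad V\define\frac{\sigma^2}{\nu\varepsilon},\qquad \cL\define\ln\frac{LR^2+\sigma R}{\varepsilon}.
\end{equation}
If $\mu=0$, then $Q=\sqrt{LR^2/\varepsilon}$ and $V=\sigma^2R^2/\varepsilon^2$. If $\varepsilon\leq\mu R^2$, then $Q=\sqrt\kappa$ with $\kappa\define L/\mu$, and $V=\sigma^2/(\mu\varepsilon)$.

\begin{remark}[\bf\small Window mixing]\label{rem:window}
The condition of \cite{source} is that every product of $\tau$ consecutive nonnegative doubly stochastic mixing matrices contracts disagreement by a factor $\lambda<1$. All entries of a product of $r$ such matrices are then at least $1/N-\lambda^{\lfloor r/\tau\rfloor}$. Hence Assumption~\ref{as:net} holds with $\phi(r)=\one\{r<\tmax\}$ and $\tmax=\mathcal O(\tau\ln N/(1-\lambda))$.
\end{remark}

Adaptivity already affects gradient tracking under that condition. In stacked form, with stochastic gradients $v^k$, the recursion is
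\begin{equation}\label{eq:gt}
x^{k+1}=W_k(x^k-\gamma g^k),\qquad g^{k+1}=W_kg^k+v^{k+1}-v^k,\qquad g^0=v^0.
\end{equation}
Take $N=2$, $f_i\equiv0$, $x^0=0$ and $\lambda=0$. At its largest admissible stepsize $\gamma=\Theta(1/(L\tau^2))$, \cite[Theorem 2]{source} bounds the time-averaged squared disagreement by $\mathcal O(\gamma^2\sigma^2\tau^3)$ for deterministic matrices.

\begin{proposition}[\bf\small Gradient tracking over an adaptive network]\label{prop:gt}
In this setting, for every $\tau\geq3$, there are an oracle satisfying Assumption~\ref{as:noise} and adaptive doubly stochastic matrices with the following properties. Every product of $\tau$ consecutive matrices is the exact averaging matrix, and the average of $\Ex|x_1^k-x_2^k|^2$ over any $\tau$ consecutive rounds is at least $c\gamma^2\sigma^2\tau^4$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:gt}. \end{proof}

\subsection{The method}

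The method runs in stages. A stage maps a common point $z$ of the ball $X\define\{x:\|x\|\leq R\}$ to a new common point, and the first stage starts at $z=0$. Its parameters are a number of steps $M=2^{\Lambda-1}\geq2$, a batch size $b\geq3\bar\tau$ divisible by $7$, a weight $\beta>0$, and a precision $\delta=2^{-h}$ with $h\geq2$. In every round, each agent forwards everything it knows, with time stamps.

\smallskip
\noindent{\bfseries\small Answers.} An \emph{answer} is computed from $b$ replies at a single point. It contains their mean $\hat g$ and a median of means $\tilde g$. To obtain $\tilde g$, split the replies into seven equal groups and select the group mean that is the center of the smallest ball containing four group means. The answers of agent $i$ have labels $\alpha=(i,j)$, $j=0,1,\ldots$ Answer $(i,j)$ also carries an integer \emph{index} $n_j$, which identifies its query point, and is sampled in a step $t_j$. We omit $i$ from the notation when it is clear, and we set $n_{-1}=n_0=t_0=0$ and $\omega_j\define n_j-n_{j-1}$.

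\smallskip
\noindent{\bfseries\small Iterates.} From answers $0,\ldots,j$, the sum of agent $i$'s gradients up to step $n$ is estimated by
\begin{equation}\label{eq:Sij}
S_{ij}(n)\define\sum_{l=1}^j\omega_l\hat g_{il}+\hat g_{ij}+(n-n_j-1)\tilde g_{ij}.
\end{equation}
The median of means is thus used only to extrapolate for an agent that is overdue. Given weights $\theta_{ij}(n)\in[0,1]$, which indicate the answers available at step $n$, set $S(0)=0$, $x_0=\bar x_0=z$, and for $1\leq n\leq M$,
\begin{subequations}\label{eq:method}
\begin{align}
S(n)&=\frac1N\sum_{i=1}^N\Big(S_{i0}(n)+\sum_{j\geq1}\theta_{ij}(n)\big(S_{ij}(n)-S_{i,j-1}(n)\big)\Big),\label{eq:S}\\
x_n&=\arg\min_{x\in X}\Big\{\ip{S(n)-S(n-1)}{x}+\frac\beta2\sum_{l\geq0:\,2^l\mid n}\|x-x_{n-2^l}\|^2\Big\},\label{eq:prox}\\
\bar x_n&=\frac{Mz+x_1+\cdots+x_n}{M+n}.
\end{align}
\end{subequations}

\noindent{\bfseries\small Schedule.} An adaptive network could isolate any coordinator, so the agents agree on the weights by averaging. A stage begins with every agent computing answer $0$ at $z$, followed by $\tmax$ rounds of communication. Each step $t=1,\ldots,M$ then consists of the following $h+3$ phases of $b$ rounds each. The last two are omitted when $t=M$.
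\begin{enumerate}
\item \emph{Collection.} An agent reached during this phase by at least $3N/4$ agents, itself included, is \emph{active} at its end. It forms the vector, indexed by labels, with entry $1$ for the answers it knows and $0$ elsewhere.
\item \emph{Averaging ($h$ phases).} The agents active at the end of the preceding phase send their vectors. An agent is active at the end of the current phase if it received at least $3N/4$ of these vectors, and its new vector is their mean. The agents active after the last averaging phase publish their vectors as \emph{records of step $t$}.
\item \emph{Sampling.} Let $(i,j)$ be the latest answer of agent $i$. At the start of the phase, the agent finds the largest $n$ for which it holds a record of step $n$ with entry $1$ at $(i,j)$. If there is none, it waits. Otherwise it evaluates \eqref{eq:method} up to step $n$, using one record of each step as the weights. It computes answer $j+1$ at the resulting version of $\bar x_n$ and sets $n_{j+1}=n$, $t_{j+1}=t$.
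\item \emph{Delivery.} The agents only communicate.
\end{enumerate}
The \emph{reference weights} of a step are the entries of its record with the smallest publisher identifier, rounded to $0$ if at most $\delta$ and to $1$ if at least $1-\delta$. From now on, $\theta_\alpha(n)$, $S(n)$, $x_n$ and $\bar x_n$ refer to these weights. The stage ends with $\tmax$ more rounds. Every agent then knows all records and answers, and outputs $\bar x_M$.

For oblivious networks we use the \emph{plain variant}, in which $\tilde g\define\hat g$.

\begin{lemma}[\bf\small Records]\label{lem:records}
Under Assumption~\ref{as:net}, the following hold on every sample path.
\begin{enumerate}[(a)]
\item In each step, the publishers include every core of the last averaging phase of size at least $8N/9$, and such a core exists. Two records of the same step differ by at most $\delta$ in each entry.
\item An answer has entry $1$ in every record of step $n$ if more than $N/4$ agents know it when step $n$ begins, or if its entry exceeds $\delta$ in a record of an earlier step.
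\item An agent holding a record of step $n$ holds a record of every earlier step, and knows all answers with a positive entry in a record that it holds.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:records}. \end{proof}

By (c), the sampling rule can be carried out. By (a) and (b), every record is entrywise within $2\delta$ of the reference weights, and
\begin{equation}\label{eq:theta}
\begin{gathered}
\theta_{ij}(n)\text{ is nondecreasing in }n,\qquad \theta_{ij}(n)=0\text{ for }n\leq t_j,\qquad n_j\leq t_j,\\
t_j<n_{j+1}\ \text{ and }\ \theta_{ij}(n_{j+1})=1\quad\text{if answer $(i,j+1)$ exists.}
\end{gathered}
\end{equation}

\subsection{Error decomposition}

If agent $i$ produces answers $0,\ldots,J-1$, add a \emph{virtual} label $(i,J)$ with weight $0$ and index $n_J=M$, and put $n_{J+1}=n_{J+2}=M$. For each label $\alpha=(i,j)$, define
\begin{equation}
g_{ij}\define\grad f_i(\bar x_{n_j}),\qquad \Delta_\alpha\define g_{ij}-g_{i,j-1},\qquad U_\alpha\define(n_{j-1},n_{j+2}],\qquad u_\alpha\define|U_\alpha|,
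\end{equation}
with $\Delta_{(i,0)}\define0$. We also write $\omega_\alpha$ and $t_\alpha$ for $\omega_j$ and $t_j$. For an answer $\alpha$, let $g_\alpha+\rho_\alpha$ be the exact gradient at the point actually queried, and define the noise terms by
\begin{equation}
\hat g_\alpha=g_\alpha+\rho_\alpha+\zeta_\alpha,\qquad \tilde g_\alpha=g_\alpha+\rho_\alpha+e_\alpha.
\end{equation}
With $\pi_\alpha\define\theta_{ij}-\theta_{i,j+1}$, introduce the scalar sequences on $[1,M]$
\begin{equation}\label{eq:apq}
a_\alpha(n)\define(n-n_{j-1})_+(1-\theta_\alpha(n)),\quad p_\alpha\define\omega_\alpha\theta_\alpha+\pi_\alpha,\quad q_\alpha(n)\define(n-n_j-1)\pi_\alpha(n).
\end{equation}
Finally, set $x_{M+1}\define x^\star$ and $x[w]\define\sum_{n=1}^Mw(n)(x_n-x_{n+1})$ for a scalar sequence $w$.

\begin{lemma}[\bf\small Delay and noise terms]\label{lem:decomp}
On every sample path,
\begin{align}
2M\big(f(\bar x_M)-f^\star\big)\leq{}&M\big(f(z)-f^\star\big)+\sum_{n=1}^M\ip{S(n)-S(n-1)}{x_n-x^\star}\nonumber\\
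&+\frac1N\sum_{\text{labels }\alpha}\Big(\ip{\Delta_\alpha}{x[a_\alpha]}-\frac M{2L}\|\Delta_\alpha\|^2\Big)\nonumber\\
&-\frac1N\sum_{\text{answers }\alpha}\Big(\ip{\zeta_\alpha+\rho_\alpha}{x[p_\alpha]}+\ip{e_\alpha+\rho_\alpha}{x[q_\alpha]}\Big).\label{eq:decomp}
\end{align}
\end{lemma}

\begin{proof}
Fix $\alpha=(i,j)$ with $j\geq1$, and write $m=n_{j-1}$, $n=n_j$. Smoothness and convexity give
\begin{align*}
f_i(\bar x_n)-f_i(\bar x_m)&\leq\ip{g_\alpha}{\bar x_n-\bar x_m}-\tfrac1{2L}\|\Delta_\alpha\|^2,\\
f_i(\bar x_n)-f_i(x^\star)&\leq\ip{g_\alpha}{\bar x_n-x^\star}.
\end{align*}
Adding these with weights $M+m$ and $n-m$ yields
\[
(M+n)f_i(\bar x_n)-(M+m)f_i(\bar x_m)-(n-m)f_i(x^\star)\leq\sum_{l=m+1}^n\ip{g_\alpha}{x_l-x^\star}-\frac M{2L}\|\Delta_\alpha\|^2.
\]
Sum over $j$ and average over $i$. The inner products become $\sum_n\ip{T(n)-T(n-1)}{x_n-x^\star}$, where
\[
T(n)\define\frac1N\sum_i\Big(ng_{i0}+\sum_{j\geq1}(n-n_{j-1})_+\Delta_{(i,j)}\Big).
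\]
By summation by parts, this sum equals
\[
\sum_n\ip{S(n)-S(n-1)}{x_n-x^\star}+\sum_n\ip{T(n)-S(n)}{x_n-x_{n+1}}.
\]
The coefficients of $\hat g_\alpha$ and $\tilde g_\alpha$ in $NS(n)$ are $p_\alpha(n)$ and $q_\alpha(n)$. If both vectors are replaced by $g_\alpha$, then $S_{i0}(n)$ becomes $ng_{i0}$ and $S_{ij}(n)-S_{i,j-1}(n)$ becomes $(n-n_{j-1})\Delta_{(i,j)}$. Therefore
\[
N\big(T(n)-S(n)\big)=\sum_{\text{labels}}a_\alpha(n)\Delta_\alpha-\sum_{\text{answers}}\big(p_\alpha(n)(\zeta_\alpha+\rho_\alpha)+q_\alpha(n)(e_\alpha+\rho_\alpha)\big),
\]
which proves \eqref{eq:decomp}.
\end{proof}

\section{One-step Lyapunov analysis}

The errors in \eqref{eq:decomp} depend on how far the iterates move over the intervals $U_\alpha$, which the network chooses. We therefore need a dissipation term that controls every interval.

\subsection{A multiscale Lyapunov function}

Let $\mathcal E$ consist of the pairs $(n-2^l,n)$ with $1\leq n\leq M$ and $2^l\mid n$, together with $(M,M+1)$. Define
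\begin{equation}
\Phi_n\define\sum_{l=0}^{\Lambda-1}\big\|x_{2^l\lfloor n/2^l\rfloor}-x^\star\big\|^2,\qquad \cD(U)\define\sum_{(m,n)\in\mathcal E:\ m\in U}\|x_m-x_n\|^2,
\end{equation}
and $\cD\define\cD([0,M])$. For a sequence $w$ on $[1,M]$, extended by zero, let $\TV(w)\define\sum_n|w(n)-w(n-1)|$.

\begin{lemma}[\bf\small Dissipation over all windows]\label{lem:lyap}
For $1\leq n\leq M$,
\begin{equation}\label{eq:onestep}
\ip{S(n)-S(n-1)}{x_n-x^\star}\leq\frac\beta2\Big(\Phi_{n-1}-\Phi_n-\sum_{l:\,2^l\mid n}\|x_n-x_{n-2^l}\|^2\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:regret}
\sum_{n=1}^M\ip{S(n)-S(n-1)}{x_n-x^\star}\leq\frac\beta2\big(\Lambda\|z-x^\star\|^2-\cD\big).
\end{equation}
Moreover, let $w$ be supported on an interval $U\subseteq[1,M]$. There are coefficients $w^\sharp$, depending only on $w$ and $U$, such that
\begin{equation}\label{eq:flow}
x[w]=\sum_{(m,n)\in\mathcal E:\ m\in U}w^\sharp(m,n)(x_m-x_n),\qquad \|w^\sharp\|_2^2\leq2\Lambda\TV(w)^2.
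\end{equation}
In particular, $\|x[w]\|^2\leq2\Lambda\TV(w)^2\,\cD(U)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:lyap}. \end{proof}

\subsection{Delays and the stage recursion}

Call an answer $(i,j)$ \emph{punctual} if $t_j=n_j$, $\omega_j\leq1$, and, for $1\leq n\leq M$,
\[
\theta_{ij}(n)=\one\{n>n_j\},\qquad \theta_{i,j+1}(n)=\one\{n>n_j+1\}.
\]
All other answers are \emph{late}.

\begin{lemma}[\bf\small Packing of delays]\label{lem:pack}
Under Assumption~\ref{as:net}, on every sample path and for all $m\in[1,M]$ and $s\geq1$,
\begin{subequations}
\begin{align}
\#\{\text{labels }\alpha:\ m\in U_\alpha,\ u_\alpha\geq s\}&\leq CN/s^2,\label{eq:pack1}\\
\#\{\text{late answers }\alpha:\ m\in U_\alpha\}&\leq36\,\phi(b)N.\label{eq:pack2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof} See Appendix~\ref{app:pack}. \end{proof}

\begin{lemma}[\bf\small Stage recursion]\label{lem:stage}
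There is an absolute constant $C_1\geq1$ such that, under Assumptions~\ref{as:f}--\ref{as:noise} and for $\beta\geq C_1\Lambda^2L/M$,
\begin{equation}\label{eq:stage}
\Ex f(\bar x_M)-f^\star\leq\frac{f(z)-f^\star}2+\frac{\beta\Lambda}{4M}\|z-x^\star\|^2+\frac{C\Lambda^2\vartheta\sigma^2}{\beta b}+C\delta M^5R(LR+\sigma).
\end{equation}
The expectation is conditional on the history before the stage. Here $\vartheta=1/N+\phi(b)$ for the method on an adaptive network, and $\vartheta=1/N$ for the plain variant on an oblivious network.
\end{lemma}
\begin{proof} See Appendix~\ref{app:stage}. \end{proof}

Two features of \eqref{eq:Sij} keep $\vartheta$ this small. The final weight $\omega_j$ of a sample mean is fixed before the samples are drawn, so the network can postpone its contribution but cannot change its size. The network does choose how long a stale answer is reused, and for that purpose we use the median of means, which has lighter tails.

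\section{Convergence results}

Define
\begin{equation}
B_{\rm obl}\define\tmax+\bar\tau Q+\frac VN,\qquad H\define\max_{r\geq1}\min\{rQ,\ \phi(r)V\},\qquad B_{\rm ad}\define B_{\rm obl}+H.
\end{equation}

\subsection{Matching upper and lower bounds}

\begin{theorem}[\bf\small Upper bounds]\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold and let $Q\geq120$. With the parameters given in Appendix~\ref{app:upper}, on every adaptive network the method gives all agents a common point $\hat x$ with $\Ex f(\hat x)-f^\star\leq\varepsilon$ within $C\cL^5B_{\rm ad}$ rounds. On every oblivious network, the plain variant does so within $C\cL^5B_{\rm obl}$ rounds.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{theorem}[\bf\small Lower bounds]\label{thm:lower}
Fix $N\geq2$, any profile $\phi$ as in Assumption~\ref{as:net}, and parameters $L,\mu,R,\sigma,\varepsilon$ with $Q\geq120$. Zero-respecting algorithms need at least $cB_{\rm obl}$ rounds in the worst case over oblivious networks, and at least $cB_{\rm ad}$ rounds over adaptive ones. Hence
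\begin{equation}
cB_{\rm obl}\leq K_{\rm obl}\leq C\cL^5B_{\rm obl},\qquad cB_{\rm ad}\leq K_{\rm ad}\leq C\cL^5B_{\rm ad}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\subsection{The price of adaptivity}

\begin{corollary}[\bf\small The exponent $1/3$]\label{cor:price}
Under the conditions of Theorem~\ref{thm:lower}, $K_{\rm ad}\leq C\cL^5N^{1/3}K_{\rm obl}$. Conversely, let $N=n^3$ for an integer $n\geq120$, and take $L=R=\sigma=1$, $\mu=0$ and $\varepsilon=N^{-2/3}$. Let $\phi(r)=n/N$ for $1\leq r<n$ and $\phi(r)=0$ for $r\geq n$. Then
\[
K_{\rm obl}\leq CN^{1/3}\ln^5N,\qquad K_{\rm ad}\geq cN^{2/3}.
\]
\end{corollary}
\begin{proof}
For every $r$,
\[
\min\{rQ,\phi(r)V\}\leq(rQ)^{2/3}(\phi(r)V)^{1/3}\leq N^{1/3}(\bar\tau Q)^{2/3}(V/N)^{1/3}\leq N^{1/3}B_{\rm obl}.
\]
In the example, $Q=\tmax=n$, $V=n^4$ and $\bar\tau=1$, so $B_{\rm obl}=3n$ and $H=n(n-1)$. Both claims now follow from Theorem~\ref{thm:lower}.
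\end{proof}

In this example, oblivious networks permit the centralized mini-batch complexity $Q+V/N$, up to logarithms. Adaptive networks with the same connectivity reduce the speedup from $N$ to $N^{2/3}$.

\begin{corollary}[\bf\small Stragglers and linear speedup]\label{cor:stragglers}
Let $Q\geq120$, $\tau\geq2$ and $1\leq P\leq N$. Suppose $\phi(r)=P/N$ for $1\leq r<\tau$ and $\phi(r)=0$ for $r\geq\tau$. Then
\[
K_{\rm obl}=\widetilde\Theta\Big(\tau+\Big(1+\tau\sqrt{\tfrac PN}\Big)Q+\frac VN\Big),\qquad
K_{\rm ad}=\widetilde\Theta\Big(K_{\rm obl}+\min\Big\{\tau Q,\ \frac{PV}N\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Here $\tmax=\tau$, $\bar\tau=\max\{1,\tau\sqrt{P/N}\}$ and $H=\min\{(\tau-1)Q,PV/N\}$.
\end{proof}

For strongly convex objectives, oblivious networks of this kind allow linear speedup after a transient of order $\tau+(1+\tau\sqrt{P/N})\sqrt\kappa$, up to logarithms. Over adaptive networks, the speedup $V/K_{\rm ad}$ remains $\mathcal O(N/P)$ until the horizon reaches order $\tau\sqrt\kappa$. That is the cost of waiting for every agent in every iteration.

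\begin{remark}[\bf\small When adaptivity is harmless]
For the profile of Remark~\ref{rem:window}, $H\leq\bar\tau Q$ and thus $B_{\rm ad}\leq2B_{\rm obl}$. If window mixing holds on every sample path, then $\widetilde{\mathcal O}(\tau Q\ln N/(1-\lambda)+V/N)$ rounds suffice, whether or not the network is adaptive. Accelerated mini-batch SGD with complete synchronization also achieves this. The separation appears once most agents communicate faster than the slowest ones, which a single window parameter does not record.
\end{remark}

\section{Conclusion and future directions}

Independence between the network and the gradient noise affects the optimal rate, and not only its proof. For zero-respecting algorithms with unrestricted messages, we found its effect for every connectivity profile, up to logarithmic factors. In the worst case it is a factor of order $N^{1/3}$.

Our method relays all answers and needs to know the profile. We have not shown that a gossip recursion with a few vectors per message can attain $B_{\rm ad}$. It also remains to remove the factor $\cL^5$ and to extend the lower bound beyond zero-respecting algorithms. Finally, the hard oracle relies on rare large replies, so the price of adaptivity may be smaller under sub-Gaussian noise.

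\appendix
\section{Auxiliary results}

Throughout the appendices, $\sigma_b\define\sigma/\sqrt b$.

\subsection{Noise in an answer}

\begin{proposition}[\bf\small Moment bounds]\label{prop:mom}
Condition on the history before a sampling phase. The vectors $\zeta_\alpha$ produced in that phase are independent and centered, and $\Ex\|\zeta_\alpha\|^2\leq\sigma_b^2$. For the median of means, $\Ex\|e_\alpha\|^6\leq C\sigma_b^6$.
\end{proposition}
\begin{proof}
The conditioning fixes the sampling agents and their query points, so the first claims follow from Assumption~\ref{as:noise}. Suppose four group means lie within distance $s$ of the exact gradient. Then the selected ball has radius at most $2s$ and contains one of those four, so $\|e_\alpha\|\leq3s$. By Chebyshev's inequality and independence,
\[
\Pr(\|e_\alpha\|>3s)\leq\tbinom74\big(7\sigma_b^2/s^2\big)^4.
\]
Integrating this tail gives the sixth-moment bound.
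\end{proof}

\subsection{Proof of Lemma~\ref{lem:records}}\label{app:records}

Since $\phi(b)\leq\bar\tau^2/b^2\leq1/9$, each phase has a core of size at least $8N/9$. Two such cores share at least $7N/9>3N/4$ agents. By induction over the collection and averaging phases, every member of such a core is active at the end of its phase.

In an averaging phase, two agents that become active have received at least $N/2$ common vectors. Each common vector has weight at least $1/N$ in both means. The range of each entry over the active agents is therefore at least halved. The initial range is at most $1$, which proves (a).

An agent active after the collection phase of step $n$ has been reached by $3N/4$ agents. These include a publisher of each earlier step. Everything this agent knows travels with its vector, and a positive entry can originate only at an agent that knows the answer. This proves (c).

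If more than $N/4$ agents know an answer when step $n$ begins, then every agent active after collection knows it. Its entry is then $1$ in all initial vectors and all their averages. If an entry exceeds $\delta$ in some record, then by (a) it is positive in every record of that step. By (c), at least $8N/9$ agents know the answer from then on. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:gt}}\label{app:gt}

Let $d=1$, $v_2^k=0$, and let $v_k\define v_1^k$ be uniform on $\{\pm\sigma\}$. Divide time into periods of $\tau$ rounds, and let $k=0,\ldots,\tau-1$ count the rounds within a period. The last round uses exact averaging. Every other round uses either the identity ($s_k=1$) or the swap of the two agents ($s_k=-1$).

Put $\varsigma_k=s_0\cdots s_{k-1}$, $X_k=\varsigma_k(x_1^k-x_2^k)$ and $Y_k=\varsigma_k(g_1^k-g_2^k-v_k)$. At the start of each period, $X_0=0$ and $\Ex Y_0=0$. For $k\leq\tau-2$, \eqref{eq:gt} gives
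\[
X_{k+1}=X_k-\gamma(Y_k+\varsigma_kv_k),\qquad Y_{k+1}=Y_k+(1-s_k)\varsigma_kv_k.
\]
Let the network swap exactly when $\varsigma_kv_k>0$. Then $\Ex Y_k=k\sigma$, and $\Ex[\varsigma_kv_k]=0$ gives $\Ex X_k=-\gamma\sigma k(k-1)/2$. Averaging the inequality $\Ex X_k^2\geq(\Ex X_k)^2$ over $k$ completes the proof. \qed

\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}

Since $x^\star\in X$, the optimality condition of \eqref{eq:prox} gives
\begin{align*}
\ip{S(n)-S(n-1)}{x_n-x^\star}&\leq\beta\sum_{l:\,2^l\mid n}\ip{x_{n-2^l}-x_n}{x_n-x^\star}\\
&=\frac\beta2\sum_{l:\,2^l\mid n}\big(\|x_{n-2^l}-x^\star\|^2-\|x_n-x^\star\|^2-\|x_n-x_{n-2^l}\|^2\big).
\end{align*}
From $\Phi_{n-1}$ to $\Phi_n$, the $l$th term changes only when $2^l\mid n$, and then $x_n$ replaces $x_{n-2^l}$. This is \eqref{eq:onestep}. Summing it and using $\Phi_0=\Lambda\|z-x^\star\|^2$ and $\Phi_M\geq\|x_M-x_{M+1}\|^2$ gives \eqref{eq:regret}.

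Let $U=[m_1,m_2]$. The increments of $w$ sum to zero, so summation by parts gives
\begin{equation}\label{eq:abel}
x[w]=\sum_{n=m_1}^{m_2+1}\big(w(n)-w(n-1)\big)(x_n-x_{m_1}).
\end{equation}
The maximal dyadic intervals in $(m_1,\min\{n,M\}]$ partition that interval. There are at most two of each length $1,2,\ldots,M/2$. Hence $m_1$ is joined to $n$ by an increasing path of at most $2\Lambda$ pairs of $\mathcal E$, all with left endpoint in $U$. Expand each $x_n-x_{m_1}$ along its path. Its coefficient vector has Euclidean norm at most $\sqrt{2\Lambda}$, and the triangle inequality gives \eqref{eq:flow}. The last claim follows by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Fix a sample path and a largest core of every window. A step $m$ lies in at most three of the intervals $U_\alpha$ of any one agent.

\smallskip
\noindent\emph{Long delays.} We first show that, for an integer $s\geq1$, any block $(a,a+6s]\subseteq[1,M-1]$ contains an index of all but $N/s^2$ agents. Consider the three windows formed by the steps
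\[
[a+2,a+s+1],\qquad[a+s+2,a+2s+1],\qquad[a+2s+3,a+3s+2].
\]
Each has at least $sb$ rounds. So all but $3\phi(sb)N\leq N/s^2$ agents belong to all three cores, and each core has at least $8N/9$ members. Let $i$ belong to all three, and let $j$ be its last answer with $n_j\leq a$.

In the first window, $i$ receives a record of step $a+1$. By Lemma~\ref{lem:records}(b), any answer that it starts afterwards has index greater than $a$. Thus $t_j\leq a+s+1$. In the second window, answer $j$ reaches the whole core, so it has entry $1$ in every record of step $a+2s+2$. In the third window, $i$ receives such a record. It therefore starts answer $j+1$ by step $a+3s+3\leq a+6s$, and $n_{j+1}$ lies in the block.

Now suppose $m\in U_\alpha$ and $u_\alpha\geq48s$. Then $U_\alpha$ contains $[m,m+24s)$ or $(m-24s,m]$. Split each of these two intervals into four blocks of length $6s$. The set $U_\alpha$ contains at most three indices of its agent, counting the virtual index $M$. So one of the eight blocks lies in $[1,M-1]$ and contains no index of that agent. There are thus at most $24N/s^2$ such labels. Together with the trivial bound $3N$, this proves \eqref{eq:pack1}.

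\smallskip
\noindent\emph{Late answers.} Call an agent \emph{good} at step $n\in[1,M-1]$ if it belongs to the cores of both the last averaging phase and the delivery phase of that step. At most $2\phi(b)N$ agents are not good at a given step. All agents count as good at step $0$, since answer $0$ reaches everyone.

Suppose $i$ is good at steps $n-1$ and $n$. By Lemma~\ref{lem:records}, it publishes a record of step $n$ in which its latest answer has entry $1$. It therefore samples in step $n$ with index $n$. The new answer is delivered in that step, so its weight is $\one\{\,\cdot>n\}$.

All but $12\phi(b)N$ agents are good throughout $[m-4,m+1]\cap[1,M-1]$. For such an agent, every $n\in[m-3,m+1]\cap[0,M]$ is the index of a label with weight $\one\{\,\cdot>n\}$, sampled in step $n$ unless it is virtual. If $m\in U_{(i,j)}$ for one of its answers, then $m-2\leq n_j\leq m$, and that answer is punctual. Each remaining agent contributes at most three answers, which proves \eqref{eq:pack2}. \qed

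\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

Write $\cD_\alpha\define\cD(U_\alpha)$. Grouping the lengths $u_\alpha\leq M$ dyadically in \eqref{eq:pack1} gives, for every $m$,
\[
\sum_{\alpha:\,m\in U_\alpha}u_\alpha\leq CN,\qquad \sum_{\alpha:\,m\in U_\alpha}u_\alpha^2\leq C\Lambda N.
\]
Summing these bounds and \eqref{eq:pack2} over $m$, or over the pairs in $\mathcal E$, gives on every sample path
\begin{subequations}
\begin{gather}
\sum_\alpha u_\alpha^2\leq CNM,\qquad \sum_\alpha u_\alpha^3\leq C\Lambda NM,\label{eq:sums1}\\
\sum_\alpha u_\alpha^2\cD_\alpha\leq C\Lambda N\cD,\qquad \sum_{\alpha\text{ late}}\cD_\alpha\leq36\phi(b)N\cD.\label{eq:sums2}
\end{gather}
\end{subequations}
For an answer $\alpha$, put $p'_\alpha(n)\define p_\alpha(n)-\omega_\alpha\one\{n\geq t_\alpha\}$. By \eqref{eq:theta}, the sequences $a_\alpha$, $p'_\alpha$ and $q_\alpha$ are supported on $U_\alpha$. The weights are monotone, and the linear factors in \eqref{eq:apq} are at most $u_\alpha$ in absolute value on $U_\alpha$. Hence
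\begin{equation}\label{eq:tv}
\TV(a_\alpha)\leq Cu_\alpha,\qquad \TV(q_\alpha)\leq Cu_\alpha,\qquad \TV(p'_\alpha)\leq C(\omega_\alpha+1)\leq Cu_\alpha.
\end{equation}
We now bound the terms of \eqref{eq:decomp}.

\smallskip
\noindent\emph{Delay term.} Young's inequality, Lemma~\ref{lem:lyap} and \eqref{eq:sums2} give
\begin{equation}\label{eq:delay}
\frac1N\sum_\alpha\Big(\ip{\Delta_\alpha}{x[a_\alpha]}-\frac M{2L}\|\Delta_\alpha\|^2\Big)\leq\frac L{2MN}\sum_\alpha\|x[a_\alpha]\|^2\leq\frac{C\Lambda^2L}M\,\cD.
\end{equation}

\noindent\emph{Centered noise.} We have $x[p_\alpha]=\omega_\alpha(x_{t_\alpha}-x^\star)+x[p'_\alpha]$. The iterate $x_t$, the set of agents sampling in step $t$, and their values $\omega_\alpha$ are all determined before the sampling phase of step $t$. Therefore
\begin{equation}\label{eq:mart}
\Ex\sum_\alpha\omega_\alpha\ip{\zeta_\alpha}{x_{t_\alpha}-x^\star}=0.
\end{equation}
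The remaining noise is
\[
\mathcal N\define\frac1N\sum_\alpha\big(\ip{\zeta_\alpha}{x[p'_\alpha]}+\ip{e_\alpha}{x[q_\alpha]}\big).
\]
We claim that there is a random variable $Z\geq0$ with
\begin{equation}\label{eq:Z}
|\mathcal N|\leq Z\sqrt{\cD},\qquad \Ex Z^2\leq C\Lambda^2\vartheta M\sigma_b^2.
\end{equation}
This is trivial if $\sigma=0$, so assume $\sigma>0$.

\smallskip
\noindent\emph{Proof of \eqref{eq:Z} for adaptive networks.} Let $w_t(n)\define\one\{n=t+1\}-\one\{n=t\}$ on $[1,M]$. A punctual answer has $p'_\alpha=w_{t_\alpha}$ and $q_\alpha=0$. With $\bar\zeta_t\define\frac1N\sum_{\alpha:\,t_\alpha=t}\zeta_\alpha$, it follows that
\[
\mathcal N=\sum_{t=0}^{M-1}\ip{\bar\zeta_t}{x[w_t]}+\frac1N\sum_{\alpha\text{ late}}\big(\ip{\zeta_\alpha}{x[p'_\alpha-w_{t_\alpha}]}+\ip{e_\alpha}{x[q_\alpha]}\big).
\]
The mean $\bar\zeta_t$ includes every answer sampled in step $t$, whatever happens to it later. So Proposition~\ref{prop:mom} gives $\Ex\|\bar\zeta_t\|^2\leq\sigma_b^2/N$. Also, $\sum_t\|x[w_t]\|^2\leq4\cD$, and $w_{t_\alpha}$ is supported on $U_\alpha$. By Cauchy--Schwarz, Lemma~\ref{lem:lyap}, \eqref{eq:tv} and the second bound in \eqref{eq:sums2}, we get $|\mathcal N|\leq Z\sqrt{\cD}$ with
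\[
Z^2\define C\sum_t\|\bar\zeta_t\|^2+\frac{C\Lambda\phi(b)}N\sum_\alpha\Big((\omega_\alpha+1)^2\|\zeta_\alpha\|^2+u_\alpha^2\|e_\alpha\|^2\Big).
\]
Because $\omega_\alpha$ is fixed before sampling, \eqref{eq:sums1} gives
\[
\Ex\sum_\alpha(\omega_\alpha+1)^2\|\zeta_\alpha\|^2\leq\sigma_b^2\,\Ex\sum_\alpha(\omega_\alpha+1)^2\leq CNM\sigma_b^2.
\]
The length $u_\alpha$, in contrast, may depend on $e_\alpha$. Distinguishing whether $\|e_\alpha\|^2\leq\sigma_b^2u_\alpha$ gives the pathwise bound
\[
u_\alpha^2\|e_\alpha\|^2\leq\sigma_b^2u_\alpha^3+\|e_\alpha\|^6/\sigma_b^4.
\]
Each agent samples at most once in each of the steps $0,\ldots,M-1$. Thus \eqref{eq:sums1} and Proposition~\ref{prop:mom} yield $\Ex\sum_\alpha u_\alpha^2\|e_\alpha\|^2\leq C\Lambda NM\sigma_b^2$. This proves \eqref{eq:Z} with $\vartheta=1/N+\phi(b)$.

\smallskip
\noindent\emph{Proof of \eqref{eq:Z} for oblivious networks.} The indices and weights are functions of the graph sequence, so they are now deterministic. In the plain variant, $e_\alpha=\zeta_\alpha$. Apply \eqref{eq:flow} to $y_\alpha\define p'_\alpha+q_\alpha$. Then $|\mathcal N|\leq Z\sqrt\cD$ with
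\[
Z^2\define\sum_{(m,n)\in\mathcal E}\Big\|\frac1N\sum_\alpha y_\alpha^\sharp(m,n)\zeta_\alpha\Big\|^2.
\]
The $\zeta_\alpha$ are pairwise orthogonal in $L^2$ by Proposition~\ref{prop:mom}. Hence $\Ex Z^2\leq C\Lambda\sigma_b^2N^{-2}\sum_\alpha u_\alpha^2\leq C\Lambda M\sigma_b^2/N$.

\smallskip
\noindent\emph{Inexact query points.} Let $Y\define\frac1N\sum_{\text{answers}}(LR+\|\zeta_\alpha\|+\|e_\alpha\|)$, so that $\Ex Y\leq CM(LR+\sigma)$. The difference $S_{ij}(n)-S_{i,j-1}(n)$ is a linear combination of the four vectors in answers $j-1$ and $j$. Its coefficients sum to zero and are at most $M+1$ in absolute value. All query points lie in $X$, so the exact gradients involved differ by at most $2LR$. Records are within $2\delta$ of the reference weights. Therefore any agent's version of $S(n)$ is within $C\delta MY$ of the reference value.

Let $s\geq1$ be the number of proximal centers in \eqref{eq:prox}. Then $x_n$ is the projection onto $X$ of their mean minus $(S(n)-S(n-1))/(s\beta)$. Projection is nonexpansive, so by induction any agent's versions of $x_n$ and $\bar x_n$ are within $C\delta M^2Y/\beta$ of the reference values. Since $\beta\geq L/M$, we obtain $\|\rho_\alpha\|\leq C\delta M^3Y$. By \eqref{eq:abel}, $\|x[p_\alpha+q_\alpha]\|\leq2R\TV(p_\alpha+q_\alpha)\leq CMR$. Consequently,
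\begin{equation}\label{eq:bias}
\Ex\,\frac1N\sum_\alpha\big|\ip{\rho_\alpha}{x[p_\alpha+q_\alpha]}\big|\leq C\delta M^6R(LR+\sigma).
\end{equation}

\noindent\emph{Conclusion.} Insert \eqref{eq:regret} and \eqref{eq:delay}--\eqref{eq:bias} into \eqref{eq:decomp}, and use $Z\sqrt\cD\leq\beta\cD/4+Z^2/\beta$. The coefficient of $\cD$ is at most $C\Lambda^2L/M-\beta/4$, which is nonpositive when $C_1$ is large enough. Taking expectations and dividing by $2M$ gives \eqref{eq:stage}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $C_2$ be a sufficiently large absolute constant, and let $M=2^{\Lambda-1}$ be the least power of two with $M\geq C_2\Lambda^3Q$. Since $Q^2\leq LR^2/\varepsilon$, we have $M\leq CQ\cL^3$. Put $\beta=\nu M/(16\Lambda)$. Then $M^2\geq16C_1\Lambda^3Q^2$, which is the condition of Lemma~\ref{lem:stage}.

Let $b$ be the least multiple of $7$ that strictly exceeds
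\[
\max\{3\bar\tau,\ V/(NQ),\ H/Q\},
\]
omitting the last entry in the oblivious case. In the adaptive case, $\min\{bQ,\phi(b)V\}\leq H<bQ$, so $\phi(b)V<bQ$. In both cases, therefore, $\vartheta V\leq2bQ$. The third term of \eqref{eq:stage} is at most
\[
\frac{C\Lambda^3\vartheta V\varepsilon}{Mb}\leq\frac{C\Lambda^3Q\varepsilon}{M}\leq\frac\varepsilon{16}.
\]
Choose $h=\mathcal O(\cL)$ so that the fourth term is also at most $\varepsilon/16$.

For the second term, note that $\nu\|z-x^\star\|^2\leq2(f(z)-f^\star)+4\varepsilon$. This follows from strong convexity if $\nu=\mu$, and from $\|z-x^\star\|\leq2R$ otherwise. The expected gap $F_s$ after $s$ stages thus satisfies
\[
F_{s+1}\leq\tfrac{17}{32}F_s+\tfrac3{16}\varepsilon,\qquad F_0\leq LR^2/2.
\]
The fixed point of this recursion is $2\varepsilon/5$, so $F_s\leq\varepsilon$ after $\mathcal O(\cL)$ stages.

A stage takes at most $2\tmax+b+M(h+3)b\leq2\tmax+C\cL^4bQ$ rounds. Finally, $bQ\leq CB_{\rm ad}$ in the adaptive case and $bQ\leq CB_{\rm obl}$ in the oblivious case. \qed

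\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Every query and output of our method is a linear combination of replies known to the agent, because projection onto $X$ is a rescaling. The method is thus zero-respecting, and the upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, suppose that a zero-respecting algorithm achieves accuracy $\varepsilon$ in $K$ rounds. It suffices to bound $K$ below by a constant multiple of each term separately.

\smallskip
\noindent{\bfseries\small The term $\tmax$.} Take $d=1$, $a=\sqrt{\varepsilon/\nu}\leq R$, exact gradients, and
\[
f_i(x)=2\nu x^2-4\nu aNx\,\one\{i=1\}.
\]
Then $x^\star=a$ and $f(0)-f^\star=2\varepsilon$. Isolate agent $1$ during the first $\tmax-1$ rounds, and include all other edges. This network is admissible because $\phi(\tmax-1)\geq1/N$. While agent $1$ is isolated, the others can only output $0$. Hence $K\geq\tmax$.

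\smallskip
\noindent{\bfseries\small A chain with bounded slopes.} Let $A_0,A_1$ be disjoint sets of $wN$ agents each, and let $m$ be an integer with $1\leq m\leq Q\sqrt w/5$. Put $a=\sqrt{\varepsilon/(\nu m)}$. Let $\psi$ be the Huber function that equals $4\nu m^2s^2$ for $|s|\leq a/m$ and continues affinely, with matching slope, on either side. Then $|\psi'|^2\leq64\nu\varepsilon m$. For $y\in\real^m$, with the convention $y_0\define a$, define
\[
f_i(y)=2\nu\|y\|^2+\frac1w\sum_{j=1}^m\one\{i\in A_{j\bmod2}\}\,\psi(y_{j-1}-y_j).
\]
We say that $A_{j\bmod2}$ holds link $j$. The links of one agent involve disjoint coordinates. So $f_i$ is smooth with constant $4\nu+16\nu m^2/w\leq L$, and it is strongly convex with constant $4\nu\geq\mu$.

We have $2\nu\|x^\star\|^2\leq f^\star\leq f(a,\ldots,a)=2\varepsilon$, so $\|x^\star\|\leq R$. If $y_m=0$, Jensen's inequality gives $f(y)\geq m\psi(a/m)=4\varepsilon$, and thus $f(y)-f^\star\geq2\varepsilon$.

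Let $j$ be the last nonzero coordinate of a query $y$, with $j=0$ if $y=0$. Then $\grad f_i(y)$ vanishes beyond coordinate $j+1$. That coordinate can be nonzero only if $i$ holds link $j+1$, and its square is at most $64\nu\varepsilon m/w^2$. The oracle multiplies it by $\xi/p$, where $\xi$ is Bernoulli with mean
\[
p\define\min\{1,\ 64m/(w^2V)\},
\]
and returns the other coordinates exactly. We take $p=1$ if $V=0$. Assumption~\ref{as:noise} holds. We call the event $\xi=1$ a \emph{success}.

Let $\Gamma_k$ be the largest coordinate that is nonzero in some reply of the first $k$ rounds. It increases by at most one per round, and only in a round with a success. If $\Gamma_K<m$, every output has gap at least $2\varepsilon$. Accuracy $\varepsilon$ therefore requires
\begin{equation}\label{eq:need}
\Pr(\Gamma_K=m)\geq\tfrac12,\qquad\text{and hence}\qquad \Ex\Gamma_K\geq m/2.
\end{equation}

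We use networks of the following form. Fix $r\geq0$ and divide time into epochs of $t\leq r+1$ rounds. In the last round of each epoch, the graph is complete. In every other round, at most $\phi(r)N$ agents are isolated and the rest form a complete graph. Any such network satisfies Assumption~\ref{as:net}. Indeed, a window that contains a complete round has all agents in its core. Any other window has length $r'\leq r$, and the agents not isolated in its first round form a core of size at least $(1-\phi(r))N\geq(1-\phi(r'))N$.

\smallskip
\noindent{\bfseries\small The term $\bar\tau Q$.} Let $r$ attain the maximum defining $\bar\tau$, so that $r+1\leq\tmax$. Choose $wN=\min\{\phi(r)N,\lfloor N/2\rfloor\}$, which gives $w\geq\phi(r)/3$, and let $m=\lfloor Q\sqrt w/5\rfloor$. If $m\leq1$, then $\bar\tau Q\leq C\tmax$ and the first bound applies.

Otherwise, use epochs of $r+1$ rounds and isolate $A_0$ in all but the last round of each. This network is oblivious. The sets $A_0$ and $A_1$ exchange information only after the last query of an epoch, and consecutive links belong to different sets. Thus $\Gamma$ grows by at most one per epoch. By \eqref{eq:need}, $K\geq(m-1)(r+1)\geq c\bar\tau Q$.

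\smallskip
\noindent{\bfseries\small The term $V/N$.} From now on, assume $V>0$ and take $wN=\lfloor N/2\rfloor$ and $m=\lfloor Q/9\rfloor\geq13$. Then $w\geq1/3$, $m\leq Q\sqrt w/5$ and $m/p\geq V/576$. On any network, $\Gamma_K$ is at most the number of successes, so $\Ex\Gamma_K\leq KNp$. By \eqref{eq:need}, $K\geq m/(2Np)\geq cV/N$. This completes the proof that $K_{\rm obl}\geq cB_{\rm obl}$.

\smallskip
\noindent{\bfseries\small The term $H$.} Fix $r\geq1$ with $P\define\phi(r)N\geq1$. Keep the last instance, and use epochs of length
\[
t\define\max\Big\{1,\ \min\Big\{r,\Big\lfloor\frac{P}{2Np}\Big\rfloor\Big\}\Big\}\ \geq\ \min\Big\{r,\frac{\phi(r)}{4p}\Big\}.
\]
Let $j$ be the value of $\Gamma$ at the start of an epoch. \emph{Mark} an agent as soon as one of its replies in this epoch has a nonzero coordinate $j+1$. The network isolates the first $P$ marked agents, with ties broken by identifier. Each is isolated from the round in which it is marked until just before the complete round. This network is adaptive and admissible.

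Let $Z$ be the number of successes in the epoch, and suppose first that $Z\leq P$. As long as all marked agents are isolated, an agent can learn coordinate $j+1$ only through its own success on link $j+1$. By induction over the rounds, at most $P$ agents are marked and all of them are isolated. None of them holds link $j+2$, so $\Gamma$ grows by at most one in the epoch.

In general, $\Gamma$ grows by at most $Z$. Its increment over the epoch is therefore at most $1+Z\one\{Z>P\}$. If $t=1$, the increment is at most one. If $t\geq2$, then $Z$ is binomial with $\operatorname{Var}Z\leq\Ex Z=Ntp\leq P/2$. On the event $Z>P$,
\[
Z\leq2(Z-\Ex Z)\leq4(Z-\Ex Z)^2/P,
\]
so $\Ex[Z\one\{Z>P\}]\leq2$. In either case, $\Ex\Gamma_K\leq3\lceil K/t\rceil$. By \eqref{eq:need},
\[
K\geq t\Big(\frac m6-1\Big)\geq\frac{tm}{12}\geq c\min\Big\{rm,\ \phi(r)\frac mp\Big\}\geq c\min\{rQ,\ \phi(r)V\}.
\]
Maximizing over $r$ gives $K_{\rm ad}\geq cH$. Since $K_{\rm ad}\geq K_{\rm obl}$, we conclude that $K_{\rm ad}\geq cB_{\rm ad}$. \qed

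\end{document}
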